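\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\dl}{\delta_{\mathsf{link}}}

\begin{document}
\title{On the Optimal Gradient Exchange Latency of Wireless Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ learning nodes placed at random in a disc of radius $R$, each of which must obtain the gradients of all nodes within distance $Rn^{-\beta}$, $0<\beta<\frac12$, over a shared wireless channel. Naderializadeh bounded the latency of this exchange by $\cO(n^{2-3\beta}/\log n)$, and the best broadcast schedules take $\Theta(n^{1-2\beta})$. For every path-loss exponent $\alpha>2$, we give a relaying scheme with latency
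\[
(1+o(1))\,\frac{2\,n^{1-2\beta}}{(\alpha-2)(1-2\beta)\log_2 n}.
\]
No coding scheme has a smaller order on a static channel, and none has a smaller leading constant under Rayleigh fading. For $\alpha=2$ the scheme has latency $\cO(n^{1-2\beta})$, which under fading is optimal up to a factor $\cO(\log\log n)$. We also determine the optimal order of link-by-link scheduling for all $\alpha\ge2$, with the exact constant for $\alpha=2$.
\end{abstract}

\section{Introduction}
Much of the data used to train machine learning models is produced on personal devices, whose owners may not wish to share it. Federated and decentralized learning leave the data in place and move model updates instead~\cite{mcmahan,matcha}. In the decentralized form, every device needs the updates of its neighbors in every iteration. On a wireless medium these transfers interfere, and they can dominate the training time.

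In~\cite{navid}, Naderializadeh posed this problem on a random geometric graph with threshold distance $Rn^{-\beta}$, whose typical degree is $\Delta=n^{1-2\beta}$. By scheduling links so that treating interference as noise (TIN) is approximately optimal, he obtained the latency bound $\cO(n^{2-3\beta}/(\beta\log n))$. Later work on wireless learning optimizes the topology under collision-free broadcast~\cite{nguyen}, or computes weighted sums over the air~\cite{xing}. The latter is a different task, as it does not deliver the individual gradients.

Stronger benchmarks come from outside the learning literature. In~\cite[Cor.~17]{vanka}, the shortest schedule in which every node broadcasts to its neighbors, at a fixed signal-to-interference threshold and with $\alpha>2$, is shown to have length $\Theta(\Delta)$. In~\cite{fuchs}, such schedules are built distributedly, and order $\Delta^2$ is obtained for separate messages on all links. In~\cite{guo}, mutual broadcast is carried out by on-off signaling and multiaccess decoding. In~\cite{xie}, relaying removes all interference when every node decodes every message. Finally, the multicast bounds of~\cite{niesen} place the latency between $\Omega(\Delta/\log n)$ and $\cO(\Delta)$, and the ergodic interference alignment~\cite{nazer} used there attains the smaller order when applied to matchings. However, that technique needs a time-varying channel whose current state is known at all transmitters.

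In this paper, we go below the $\Theta(\Delta)$ scheduling limit without channel variation and without phase knowledge at the transmitters. Each gradient is first spread along a thin set around its source, which takes negligible time. Relays throughout the network then transmit at once, and every node sees a multiple access channel whose unknown messages are exactly the gradients it still needs. The design draws on two-phase cooperative multicast~\cite{khisti} and on the cancellation of prefetched content in cache-aided networks~\cite{cache}.

For $\alpha>2$ and Rayleigh fading, we prove that no scheme does better, even in the leading constant. The converse uses the harmonic weighting of receivers due to Maddah-Ali and Tse~\cite{mat}. It also needs to compare receivers with different link strengths, as the aligned image sets of~\cite{davoodi} do, but for a growing number of transmitters. We obtain this comparison from a mutual information analogue of the dimension profiles of Falconer and Howroyd~\cite{falconer}.

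\section{System Model}
We use the network of~\cite{navid}, with $R$ as the unit of length. The positions $x_1,\dots,x_n$ are independent and uniform in the unit disc $\D$, and are known to all nodes. Write $D_{ij}=|x_i-x_j|$ and
\[
r=n^{-\beta},\quad \Delta=nr^2,\quad \cN_i=\{j\ne i: D_{ij}\le r\}.
\]
Node $i$ holds a gradient $W_i$ of $b$ bits and must recover $W_j$ for all $j\in\cN_i$. The gradients are independent and uniform. We write $\cB(x,u)$ for the closed disc with center $x$ and radius $u$. Logarithms are natural unless a base is shown.

\subsection{Wireless Communication Model}
Nodes are half-duplex, have one antenna and share one band. With transmit and noise powers normalized to one, the gain between $i$ and $j$ is $g_{ij}=\gamma D_{ij}^{-\alpha}$. The constants $\alpha\geq2$, $\beta\in(0,\frac12)$ and $\gamma>0$ are fixed. A listening node $j$ receives
\[
Y_j(t)=\sum_{i\ne j}\sqrt{g_{ij}}\,\xi_{ij}(t)X_i(t)+Z_j(t),
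\]
with i.i.d.\ $\mathcal{CN}(0,1)$ noise, and observes $O_j(t)=(Y_j(t),(\xi_{ij}(t))_i)$. We treat two channels.
\begin{itemize}
\item \emph{Static:} the $\xi_{ij}$ are arbitrary known constants of modulus one. These are the channel gains of~\cite{navid}.
\item \emph{Fading:} the $\xi_{ij}(t)$ are i.i.d.\ $\mathcal{CN}(0,1)$ over $i,j,t$.
\end{itemize}

In a code of length $T$, the action of a node at each time is any function of its gradient and its past observations, subject to $\frac1T\sum_t\E|X_i(t)|^2\le1$. For a given placement, the \emph{normalized gradient exchange latency} $\delta$ is the infimum of $\lim T/b$ over sequences of codes whose error probability vanishes as $b\to\infty$.

The scheme of~\cite{navid} is a \emph{link schedule} on the static channel: it time-shares among sets of node-disjoint links, without relaying. If $\mathcal T$ is the set of transmitters, all at full power, an active link $(i,j)$ has the TIN rate
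\[
R_{ij}=\log_2\Big(1+\frac{g_{ij}}{1+\sum_{k\in\mathcal T\setminus\{i\}}g_{kj}}\Big).
\]
Let $\dl\geq\delta$ be the least time in which a link schedule carries one bit on every directed link $(i,j)$, $j\in\cN_i$. (One direction per edge is counted in~\cite{navid}; serving both doubles its bound.)

\section{Forming the Relay Lattices and Skeletons}
Our construction uses the parameters
\[
\ell=\frac{\log n}{\sqrt n},\quad q=\lceil\log^5n\rceil,\quad s=q\ell,\quad \rho=\frac rq,
\]
so that $\ell\ll s\ll\rho\ll r$. Node $m$ and its gradient have \emph{color} $m \bmod q$. We first record the regularity of the placement.

\begin{lem}\label{lem:reg}
With probability $1-o(1)$, the following hold uniformly over all nodes $i$.
\begin{enumerate}
\item[(P1)] Every point of $\D$ has at least $\log n$ nodes within $\ell/3$.
\item[(P2)] For all $u\ge\ell$, $\cB(x_i,u)$ has at most $(1+o(1))nu^2$ nodes.
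\item[(P3)] $\cB(x_i,r+\ell)$ has at most $(1+o(1))\Delta/q$ nodes of each color, and at most $9\Delta/q$ nodes $m$ have $|D_{im}-r|\le2\rho$.
\item[(P4)] $\sum_{j\in\cN_i}D_{ij}^2\le(1+o(1))\Delta r^2/2$. If $|x_i|\le1-r$, as is the case for all but $o(n)$ nodes, then equality holds and $|\cN_i|=(1+o(1))\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
A sum of independent $[0,1]$-valued variables with mean at most $\mu$ deviates from its mean by more than $\epsilon\mu$ with probability at most $2e^{-\epsilon^2\mu/3}$, for $\epsilon\le 1$. If $\epsilon=\log^{-1/4}n$ and $\mu=\Omega(\log^2n)$, this permits a union bound over polynomially many sums. For (P1), count the nodes in discs of radius $\ell/6$ around an $\ell/6$-net of $\D$. For the other claims, condition on $x_i$, using the radii $\ell(1+\epsilon)^k$ in (P2) and the summands $D_{ij}^2r^{-2}\mathbf 1\{D_{ij}\le r\}$ in (P4).
\end{proof}

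From now on we assume (P1)--(P4). We also need a packing bound. If $x$ and a set of points $y$ lie in $\D$ and are all at mutual distance at least $u\geq 1/n$, then $\cO(4^k)$ of the points lie within $2^ku$ of $x$. Summing over dyadic rings gives
\begin{equation}\label{eq:pack}
\sum_y|y-x|^{-\alpha}=\cO(u^{-\alpha}\log n).
\end{equation}

For $0\le c<q$, the \emph{sites} of color $c$ are the points of $\D\cap\big((c\ell,c\ell)+s\mathbb Z^2\big)$. Every $x\in\D$ is within $2s$ of a site of each color, namely the lattice point nearest to $(1-s)x$. By (P1), we can give each site a \emph{team} of $J=\lceil\log n\rceil$ nodes within $\ell/3$ of it. Sites are at least $\ell$ apart, so the teams are disjoint.

The \emph{skeleton} $\Gamma_m$ of a node $m$ of color $c$ is the union of:
\begin{enumerate}
\item[(i)] the ring $\{y\in\D: r-\rho\le|y-x_m|\le r+\rho\}$;
\item[(ii)] for each site $p\in\cB(x_m,r)$ of color $c$, a horizontal or vertical segment in $\D\cap\cB(x_m,r)$ from $p$ to the circle $|y-x_m|=r$;
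\item[(iii)] a segment from $x_m$ to a site of color $c$ within $2s$.
\end{enumerate}
The segments in (ii) exist because one of the two axis-parallel chords of $\D$ through $p$ has length at least $\sqrt2>2r$. The nodes within $\ell$ of $\Gamma_m$ are the \emph{carriers} of $W_m$.

\begin{lem}\label{lem:skel}
The carriers of each gradient are connected by hops of length at most $2\ell$. Each node carries $\cO(\Delta/q)$ gradients.
\end{lem}
\begin{proof}
By convexity, each point of the ring can be moved toward $x_m$, within the ring, to the circle of radius $r-\rho$. This circle meets $\D$ in a connected set, so the ring is connected, and hence so is $\Gamma_m$. The discs of radius $\ell$ around the carriers all meet $\Gamma_m$, and cover it by (P1). Their intersection graph is therefore connected.

Now fix a node $i$. If it is within $\ell$ of part (i) of $\Gamma_m$, then $|D_{im}-r|\le2\rho$. If it is within $\ell$ of part (ii), then $D_{im}\le r+\ell$ and $m$ has one of at most six colors, since at most six horizontal or vertical lines of $\ell\mathbb Z^2$ pass within $\ell$ of $x_i$. For part (iii), $D_{im}\le3s$. By (P2) and (P3), there are $\cO(\Delta/q+ns^2)=\cO(\Delta/q)$ such nodes $m$.
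\end{proof}

\section{Main Result}
Define
\[
C_n=\begin{cases}(\alpha-2)(\frac12-\beta)\log_2n,&\alpha>2,\\[2pt] \log_2\frac1{2\beta},&\alpha=2.\end{cases}
\]

\begin{theo}\label{thm:main}
The following hold with probability $1-o(1)$ over the placement.
\begin{enumerate}
\item[(a)] On both channels, for every $\alpha\ge2$,
\[
\delta\le(1+o(1))\,n^{1-2\beta}/C_n .
\]
\item[(b)] On the static channel,
\[
\delta\ge(1-o(1))\,\frac{n^{1-2\beta}}{\max\{2,\alpha/2\}\log_2n}.
\]
\item[(c)] On the fading channel, $\delta=(1+o(1))\,n^{1-2\beta}/C_n$ if $\alpha>2$, and $\delta=\Omega(n^{1-2\beta}/\log\log n)$ if $\alpha=2$.
\end{enumerate}
\end{theo}

\begin{remk}
For $\alpha>2$, Theorem~\ref{thm:main} gives
\[
\delta=\Theta\Big(\frac{n^{1-2\beta}}{\log n}\Big)
\]
on both channels. This improves on~\cite[Thm.~2]{navid} by a factor of order $n^{1-\beta}$, and on the optimal broadcast schedules of~\cite{vanka} by a factor of order $\log n$. For $\alpha=2$, the explicit bound in~\cite[Eq.~(6)]{navid} has order $n^{2-3\beta}$, so the gain over it is again $n^{1-\beta}$.
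\end{remk}

\begin{remk}
For $\alpha=2$ our bounds do not meet. They differ by a factor of order $\log\log n$ with fading and $\log n$ without. The results are asymptotic, and the polylogarithmic parameters are not tuned for networks of moderate size.
\end{remk}

Theorem~\ref{thm:main} uses relaying and joint decoding. The next result, proved in Appendix~\ref{app:link}, shows how far one can go under the transmission rules of~\cite{navid}. Its first case is the variable-rate counterpart of the $\Delta^2$ law in~\cite{fuchs}.

\begin{theo}\label{thm:link}
With probability $1-o(1)$,
\[
\dl=\begin{cases}\Theta(n^{2-4\beta}),&\alpha>2,\\ (\beta\log2+o(1))\,n^{2-4\beta}\log n,&\alpha=2.\end{cases}
\]
\end{theo}

Better link scheduling alone thus gains a factor of order $n^\beta/\log n$ over~\cite{navid}, and no more.

\section{Achievable Scheme}
We prove Theorem~\ref{thm:main}(a) with a scheme in two phases. The first uses only TIN and forwarding.

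\begin{lem}\label{lem:seed}
On both channels, all gradients can be delivered to all their carriers with normalized latency $\cO(\Delta/\log^2n)$.
\end{lem}
\begin{proof}
Let two nodes conflict if they are within $4\ell$. By (P2), a greedy partition splits the nodes into $\cO(\log^2n)$ conflict-free sets. These transmit in turn, with independent Gaussian codebooks. Any other node within $2\ell$ of a transmitter is silent, and is more than $2\ell$ from the remaining transmitters. Its desired gain is $g\ge\gamma(2\ell)^{-\alpha}$, and by~\eqref{eq:pack} its interference power $Q$ has mean $\cO(\ell^{-\alpha}\log n)$. By Jensen's inequality in $Q$ and $\Pr(|\xi|\ge1)\ge1/e$, it can decode at rate
\[
\E\log_2\Big(1+\frac{g|\xi|^2}{1+Q}\Big)\ge\frac1e\log_2\Big(1+\frac{g}{1+\E Q}\Big),
\]
which is $\Omega(1/\log n)$. So all nodes can broadcast to distance $2\ell$ at a total cost of $\cO(\log^3n)$ channel uses per bit.

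By Lemma~\ref{lem:skel}, the carriers of $W_m$ have a spanning tree rooted at $m$ with hops of length at most $2\ell$. Split $W_m$ into $n$ equal packets, and let a carrier at depth $d$ broadcast packet $k$ in round $d+k$. There are fewer than $2n$ rounds, and in each of them a node sends $\cO(\Delta/q)$ packets of $b/n$ bits. The total time is $\cO(b\Delta\log^3n/q)$.
\end{proof}

After the first phase, node $j$ knows every $W_m$ with $|D_{mj}-r|\le\rho$. Moreover, the team of a site $p$ of color $c$ knows
\[
V_p=\big(W_m: m\text{ has color }c,\ |x_m-p|\le r\big).
\]
In the second phase, each site $p$ has an independent codebook of length $T$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries, indexed by $V_p$. All sites send their codewords simultaneously. The block is divided into $J$ equal sub-blocks, and the $k$th member of each team transmits in the $k$th sub-block. Every node therefore listens in at least $J-1$ sub-blocks.

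Fix a node $j$ and a sub-block in which it listens. Call a site \emph{near} if it is within $\rho$ of $x_j$. Let $S_c$ be the sum of $g_{ij}|\xi_{ij}|^2$ over the transmitters $i$ of the near sites of color $c$. Let $Q$ be the same sum over all sites that are not near.

\begin{lem}\label{lem:ratio}
Uniformly in $j$, $c$ and the sub-block,
\[
\E\log_2\Big(1+\frac{qS_c}{1+\E Q}\Big)\ge(1-o(1))\,C_n.
\]
\end{lem}
\begin{proof}
Note that $\log(\rho/s)=(\frac12-\beta-o(1))\log n$.

Let $\alpha>2$. Some near site of color $c$ has its transmitter within $3s$ of $x_j$, so $S_c\ge\gamma(3s)^{-\alpha}|\xi|^2$. Summing over the $q$ lattices gives $1+\E Q=\cO(qs^{-2}\rho^{2-\alpha})$. As $\E\log|\xi|^2$ is finite, the expectation is at least $(\alpha-2)\log_2(\rho/s)-\cO(1)$.

Let $\alpha=2$, and let $\theta(u)$ be the angular measure of the part of the circle $|y-x_j|=u$ that lies in $\D$. By convexity $\theta$ is nonincreasing, and $\theta(\rho)\ge1$. The set $\D\cap\cB(x_j,u)$ is convex with perimeter at most $2\pi u$. For $u\ge s$, it therefore contains $s^{-2}\int_0^u\theta(v)v\,dv+\cO(u/s)$ sites of each color. Partial summation over the sites of one color gives, for $s\le u_1\le u_2$,
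\[
\sum_{u_1<|p-x_j|\le u_2}\frac1{|p-x_j|^{2}}=\frac1{s^{2}}\Big(\int_{u_1}^{u_2}\frac{\theta(v)}{v}\,dv+\cO(1)\Big).
\]
Replacing these sites by their transmitters changes each distance by a factor $1+\cO(1/q)$. Hence, if $S_c'\le S_c$ is the contribution of the sites with $s<|p-x_j|\le\rho$,
\begin{align*}
\E S_c'&\ge(1-o(1))\,\gamma s^{-2}\theta(\rho)\log(\rho/s),\\
1+\E Q&\le(1+o(1))\,q\gamma s^{-2}\theta(\rho)\log(2/\rho).
\end{align*}
The variance of $S_c'$ is at most the sum of the squared gains, which is $\cO(s^{-4})$. By Chebyshev's inequality, with probability $1-o(1)$ over the fading,
\[
1+\frac{qS_c}{1+\E Q}\ge1+\frac{1/2-\beta}{\beta}-o(1)=\frac1{2\beta}-o(1).\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:main}(a). Node $j$ still needs the gradients $W_m$ with $0<D_{mj}<r-\rho$. Let $M_c$ be the tuple of those of color $c$. By (P3), it has at most $(1+o(1))b\Delta/q$ bits. If $p$ is a near site of color $c$, then
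\[
\cB(x_j,r-\rho)\subseteq\cB(p,r)\subseteq\cB(x_j,r+\rho).
\]
Thus $V_p$ consists of \emph{all} of $M_c$, together with gradients that $j$ already knows.

Condition on the known gradients and on the channel coefficients. The near sites of color $c$ then contribute to $Y_j$ one Gaussian codeword indexed by $M_c$, with independent entries of variance $S_c$. These codewords are independent across colors and across values of $M_c$. The other sites use independent codebooks, so they add independent Gaussian noise of variance $Q$, whatever their indices are.

This is the Gaussian random coding ensemble for a $q$-user multiple access channel with its state known at the receiver. By the coding theorem for that channel~\cite[Chs.~4 and 23]{egk}, the average error probability vanishes if, for each nonempty set $A$ of colors, the total rate of $(M_c)_{c\in A}$ is below the time average of
\[
F_A=\E\log_2\Big(1+\frac{\sum_{c\in A}S_c}{1+Q}\Big),
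\]
where $F_A=0$ while $j$ transmits. Apply Jensen's inequality in $Q$, and then concavity of the logarithm with weights $1/q$. While $j$ listens, Lemma~\ref{lem:ratio} gives
\[
F_A\ge\frac1q\sum_{c\in A}\E\log_2\Big(1+\frac{qS_c}{1+\E Q}\Big)\ge(1-o(1))\frac{|A|}{q}C_n .
\]
All constraints at all nodes therefore hold for some $T=(1+o(1))b\Delta/C_n$. Each node is silent most of the time, so the power constraints hold with probability tending to one as $b\to\infty$. A union bound over the nodes yields one choice of codebooks that works for all of them. The first phase adds $\cO(\Delta/\log^2n)=o(\Delta/C_n)$ to the latency, which completes the proof.

\section{Converse}
Let $\ell_0=1/(\sqrt n\log n)$. Put $L=re^{\sqrt{\log n}}$ if $\alpha>2$, and $L=\frac12$ if $\alpha=2$. Let $\cS$ be the set of nodes in $\cB(0,L)$ with no other node within $\ell_0$. On average, at most $nL^2/\log^2n$ nodes of this disc are excluded, so with probability $1-o(1)$ we have $|\cS|\ge nL^2/2$. By (P4), every node of $\cS$ has $(1+o(1))\Delta$ neighbors. We let these nodes listen at all times, which can only help them. Mutual information is measured in nats.

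\subsection{Static Channel}
Part (b) is the usual single-node cut bound, as in~\cite{niesen}. Fix $j\in\cS$. By (P2), the nodes within $\ell$ of $x_j$ contribute $\cO(\ell_0^{-\alpha/2}\log^2n)$ to $\sum_{k\neq j}\sqrt{g_{kj}}$, and each dyadic ring of radius $u\in[\ell,2]$ contributes $\cO(nu^{2-\alpha/2})$. By Minkowski's inequality, the average power of $Y_j$ is at most
\[
1+\Big(\sum_{k\ne j}\sqrt{g_{kj}}\Big)^2\le n^{\max\{2,\alpha/2\}+o(1)}.
\]
Fano's inequality and the Gaussian entropy bound now give
\begin{align*}
(1-o(1))\,b\Delta\log2&\le I(W_1,\dots,W_n;Y_j^T)\\
&\le T\big(\max\{2,\alpha/2\}+o(1)\big)\log n,
\end{align*}
which proves Theorem~\ref{thm:main}(b).

\subsection{Fading Channel}
The cut bound ignores interference. To account for it, we compare many receivers. Let $(U,X)$ be random, with $X\in\mathbb C^n$ and $\E|X_k|^2\le1$ for all $k$. Let $\xi_1,\dots,\xi_n,Z$ be i.i.d.\ $\mathcal{CN}(0,1)$ and independent of $(U,X)$. For a gain vector $g\in[0,\infty)^n$, define
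\[
\Phi_U(g)=I\Big(X;\ \sum_k\sqrt{g_k}\,\xi_kX_k+Z,\ \xi\ \Big|\ U\Big).
\]
Enlarging $U$, while keeping this independence, cannot increase $\Phi_U(g)$, because the output entropy given $X$ and $\xi$ is fixed. The same is true with several receivers. The next lemma is proved in Appendix~\ref{app:comp}.

\begin{lem}\label{lem:comp}
Let $g,g^{(1)},\dots,g^{(M)}$ have entries at most $n^{\cO(1)}$, and suppose that $\frac1M\sum_jg^{(j)}\le\lambda g$ coordinatewise, with $\lambda\ge1$. Then
\[
\frac1M\sum_j\Phi_U(g^{(j)})\le\Phi_U(g)+\log\lambda+e_n,
\]
where $e_n=\log\log n+\cO(1)$ depends only on $n$ and the bound on the entries.
\end{lem}

We use the reference gains $\tilde g_k=\gamma(|x_k|+L)^{-\alpha}$. For $j\in\cS$, add to $Y_j(t)$ the term $\sqrt{\tilde g_j}\,\xi_{jj}(t)X_j(t)$, with a new fading coefficient included in $O_j(t)$. Node $j$ can subtract this term. Let $g^{(j)}$ be its resulting gain vector, whose entries are at most $\gamma\ell_0^{-\alpha}$. We claim that
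\begin{equation}\label{eq:gains}
g^{(j)}\ge\tilde g\quad(j\in\cS),\qquad \frac1{|\cS|}\sum_{j\in\cS}g^{(j)}\le\lambda\tilde g,
\end{equation}
for some $1\le\lambda=\cO\big((nL^2)^{\alpha/2-1}\log^{\alpha+1}n\big)$. The first inequality follows from $D_{kj}\le|x_k|+L$. For the second, if $|x_k|\ge2L$, then $g_{kj}\le3^\alpha\tilde g_k$. Otherwise $\tilde g_k\ge\gamma(3L)^{-\alpha}$, while $\sum_{j\in\cS\setminus\{k\}}g_{kj}=\cO(\ell_0^{-\alpha}\log n)$ by~\eqref{eq:pack}. Dividing by $|\cS|$ proves the claim.

Fix a code and let $K=\lfloor L^2/(40r^2)\rfloor$. We will choose $j_1,\dots,j_K\in\cS$ one at a time, at mutual distances greater than $2r$. Let $\bO_m(t)=(O_{j_1}(t),\dots,O_{j_m}(t))$, and let $\bW_m$ collect the gradients of $j_1,\dots,j_m$ and of their neighbors. Define
\begin{align*}
a_m&=\frac1T\sum_tI\big(X(t);\bO_m(t)\mid\bO_m^{t-1},\bW_m\big),\\
a_m'&=\frac1T\sum_tI\big(X(t);\bO_m(t)\mid\bO_m^{t-1},\bW_{m-1}\big).
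\end{align*}
Given $X(t)$, the observation $\bO_m(t)$ is independent of the gradients and the past. The chain rule thus gives $T(a_m'-a_m)=I(\bW_m;\bO_m^T\mid\bW_{m-1})$. The discs $\cB(x_{j_m},r)$ are disjoint, so Fano's inequality at $j_m$ yields, for large $b$,
\begin{equation}\label{eq:fano}
a_m'-a_m\ge\eta,\qquad \eta=(1-o(1))\frac{b\Delta\log2}{T}.
\end{equation}

Choose $j_1$ arbitrarily. The Gaussian entropy bound gives $a_1'\le\log(1+\sum_kg_k^{(j_1)})=\cO(\log n)$. Now let $2\le m\le K$, and suppose that $j_1,\dots,j_{m-1}$ have been chosen. Take an independent time $\tau$, uniform on $\{1,\dots,T\}$, and set $X=X(\tau)$ and
\[
U_i=\big(\tau,\bW_{m-1},\bO_{m-1}^{\tau-1},\bO_{i-1}(\tau)\big),\quad1\le i\le m.
\]
These variables do not depend on the choice of $j_m$. We use the chain rule, then Lemma~\ref{lem:comp} with $M=\lambda=1$ to replace $g^{(j_i)}$ by $\tilde g$, and then enlarge $U_i$ to $U_m$. This gives
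\begin{equation}\label{eq:old}
a_{m-1}=\sum_{i<m}\Phi_{U_i}(g^{(j_i)})\ge(m-1)\big(\Phi_{U_m}(\tilde g)-e_n\big).
\end{equation}

By (P2), at most $5K\Delta\le|\cS|/2$ nodes are within $2r$ of an earlier choice. By~\eqref{eq:gains}, the remaining nodes of $\cS$ have average gain vector at most $2\lambda\tilde g$. Lemma~\ref{lem:comp} lets us choose $j_m$ among them so that
\begin{equation}\label{eq:new}
\Phi_{U_m}(g^{(j_m)})\le\Phi_{U_m}(\tilde g)+\log(2\lambda)+e_n.
\end{equation}
Removing the past observations of $j_m$ from the conditioning in $a_m'$ cannot decrease it. With $G=\log(2\lambda)+2e_n$, the chain rule, \eqref{eq:old} and~\eqref{eq:new} then give
\[
a_m'\le a_{m-1}+\Phi_{U_m}(g^{(j_m)})\le\frac m{m-1}a_{m-1}+G.
\]
Combining this with~\eqref{eq:fano}, we get
\[
\frac\eta m\le\frac{a_{m-1}}{m-1}-\frac{a_m}m+\frac Gm .
\]
Sum over $2\le m\le K$ and add $\eta\le a_1'-a_1$. Since $a_K\ge0$, we obtain $(\eta-G)\sum_{m\le K}\frac1m\le a_1'$, and hence
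\[
\eta\le\Big(\frac\alpha2-1\Big)\log(nL^2)+\cO\Big(\log\log n+\frac{\log n}{\log K}\Big).
\]
For $\alpha>2$, the right side is $C_n\log2+\cO(\sqrt{\log n})$. For $\alpha=2$, it is $\cO(\log\log n)$. Together with part (a), this proves Theorem~\ref{thm:main}(c).

\begin{remk}
The proof allows $X(t)$ to depend on all gradients and all past observations. For $\alpha>2$, therefore, full duplex, free transmitter cooperation and free delayed feedback do not change the leading term of the latency under fading.
\end{remk}

\appendices
\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
Let $X'$ be a conditionally independent copy of $X$ given $U$, and let $\E'$ average over $X'$ alone. Define
\begin{gather*}
d^2=\sum_kg_k|X_k-X_k'|^2,\qquad w=\frac1{1+d^2},\\
\bar w=\E'w,\qquad\Psi(g)=-\E\log\bar w.
\end{gather*}
The function $\Psi$ is nondecreasing in $g$, and $\Psi(\lambda g)\le\Psi(g)+\log\lambda$ for $\lambda\geq1$. It is also concave. Indeed, by Cauchy--Schwarz,
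\[
1/\bar w=\min\{\E'[f^2(1+d^2)]:\E'f=1\}
\]
is a minimum of affine functions of $g$, so its logarithm is concave. Thus $\Psi$ satisfies the inequality of the lemma with no error term. We show that, for $0<\epsilon\le1$,
\begin{equation}\label{eq:profile}
\Psi(g)-1\le\Phi_U(g)\le(1+\epsilon)\Psi(g)+\log(2/\epsilon).
\end{equation}
Since $\Phi_U(g)\le\log(1+\sum_kg_k)=\cO(\log n)$, the lower bound gives $\Psi(g)=\cO(\log n)$, and the choice $\epsilon=1/\log n$ proves the lemma.

Write $Y=\sum_k\sqrt{g_k}\,\xi_kX_k+Z$, so that
\[
\Phi_U(g)=h(Y|U,\xi)-\log(\pi e).
\]
Let $V=Y-\sum_k\sqrt{g_k}\,\xi_kX_k'$. Given $(U,X,X')$, this variable is $\mathcal{CN}(0,1+d^2)$. The conditional density of the output given $(U,\xi)$, evaluated at $Y$, is $\pi^{-1}\E'e^{-|V|^2}$. By Jensen's inequality over $(\xi,Z)$,
\[
\Phi_U(g)+1=-\E\log\E'e^{-|V|^2}\ge-\E\log\E'\frac1{2+d^2}\ge\Psi(g).
\]

For the upper bound, let $\kappa(z)=\frac\epsilon\pi(1+|z|^2)^{-1-\epsilon}$, a probability density on $\mathbb C$. Given $(U,\xi)$, the quantity $\E'\kappa(V)$ is a probability density evaluated at $Y$. Hence $h(Y|U,\xi)\le-\E\log\E'\kappa(V)$. Moreover,
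\begin{align*}
-\E_{\xi,Z}\log\kappa(V)&\le\log(\pi/\epsilon)+(1+\epsilon)\log(2+d^2)\\
&\le\log(4\pi/\epsilon)+(1+\epsilon)\log(1/w).
\end{align*}
Fix $(U,X)$ and define the tilted expectation $\E^wf=\E'[wf]/\bar w$, whose weights do not depend on $(\xi,Z)$. Then $\E'\kappa(V)=\bar w\,\E^w[\kappa(V)/w]$, and two uses of Jensen's inequality give
\begin{align*}
-\E_{\xi,Z}\log\E'\kappa(V)&\le\log\frac1{\bar w}+\log\frac{4\pi}\epsilon+\epsilon\,\E^w\log\frac1w\\
&\le(1+\epsilon)\log\frac1{\bar w}+\log\frac{4\pi}\epsilon,
\end{align*}
because $\E^w[1/w]=1/\bar w$. Averaging over $(U,X)$ and subtracting $\log(\pi e)$ proves~\eqref{eq:profile}.

\section{Proof of Theorem~\ref{thm:link}}\label{app:link}
\subsection{Upper Bounds}
For $\alpha>2$, set $u=r$ and $\nu_{ij}=\Delta^{-2}$. For $\alpha=2$, set $u=r/\log n$ and
\[
\nu_{ij}=\frac{1+2\beta(D_{ij}/r)^2\log n}{\beta\Delta^2\log n}.
\]
By (P2) and (P4), $\sum_{j\in\cN_i}\nu_{ij}\le(1+o(1))/\Delta$. Each node $i$ independently picks at most one link, choosing $(i,j)$ with probability $\nu_{ij}$. A picked link $(i,j)$ is activated if no node of $\cB(x_j,u)$ other than $i$ picks a link, and no other link into $j$ is picked. The active links are node-disjoint. Time-sharing among the outcomes in proportion to their probabilities gives a link schedule.

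Given that $(i,j)$ is picked, it is activated with probability at least $(1-o(1))e^{-u^2/r^2}$, by (P2) and $\sum_k\nu_{kj}=o(1)$. Conditioning on its activation does not increase the probability that another node picks a link. By (P2) and partial summation, the conditional mean interference at $j$ is at most
\[
\frac{1+o(1)}\Delta\sum_{D_{kj}>u}g_{kj}\le\frac{(1+o(1))\gamma}{r^2}\Big(1+\alpha\int_u^2v^{1-\alpha}dv\Big).
\]
We apply Jensen's inequality to $R_{ij}$. For $\alpha>2$ the mean interference is $\cO(r^{-\alpha})$, so every link has average rate $\Omega(\Delta^{-2})$. For $\alpha=2$ it is at most $(2\beta+o(1))\gamma r^{-2}\log n$. Using $\log(1+1/x)\ge1/(1+x)$, the average rate is then at least
\[
\frac{(1-o(1))\,\nu_{ij}\log_2e}{1+2\beta(D_{ij}/r)^2\log n}=\frac{1-o(1)}{(\beta\log2)\,\Delta^2\log n}.
\]

\subsection{Lower Bound for $\alpha>2$}
By (P2) and (P4), at least $n\Delta/2$ links are longer than $r/2$. Delete the other links from the schedule. It suffices to show that the sum rate at any time is $\cO(r^{-2})$, since $n\Delta r^2=\Delta^2$. A single active link has rate $\cO(\log n)$, so assume there are at least two.

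Cover $\D$ by $\cO(r^{-2})$ squares of side $r$. If a square has $k\ge2$ transmitters, each is within $3r$ of all their receivers. Their sum rate is at most $k\log_2(1+6^\alpha/(k-1))=\cO(1)$. For a transmitter $i$ that is alone in its square, let $d_i$ be the distance to the nearest other transmitter. Its rate is at most
\[
\log_2\big(1+(2+2d_i/r)^\alpha\big)=\cO(1+d_i^2/r^2).
\]
The discs $\cB(x_i,d_i/2)$ have disjoint interiors and lie in $\cB(0,2)$, so $\sum_id_i^2\le16$. The claim follows.

\subsection{Lower Bound for $\alpha=2$}
Let $\Lambda=r\log^2n$. For a transmitter set $\mathcal T$ and $i\in\mathcal T$, put $F_i=\sum_{k\in\mathcal T}\max\{D_{ik},\Lambda\}^{-2}$. We first show that
\begin{equation}\label{eq:harm}
\sum_{i\in\mathcal T}\frac1{F_i}\le\frac{1+o(1)}{2\beta\log n}.
\end{equation}
Let $\phi(v)$ be the probability that two points at distance $v$ share a cell of a uniformly shifted and rotated unit square grid. Cells have unit area, so $2\pi\int_0^\infty v\phi(v)\,dv=1$. This identity and $\phi\le1$ give
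\[
2\pi\int_{2\Lambda}^\infty a^{-3}\phi(v/a)\,da\le\max\{v,\Lambda\}^{-2}.
\]
Take such a grid with a random side $a$ of density $1/(Ha)$ on $[2\Lambda,1/\log n]$, where $H=(\beta+o(1))\log n$ is the normalizing constant. Let $k_i\geq1$ be the number of transmitters in the cell of $i$. The last display gives $F_i\ge2\pi H\,\E[k_i/a^2]$, so $2\pi H/F_i\le\E[a^2/k_i]$ by Jensen's inequality. The sum $\sum_ia^2/k_i$ is the area of the occupied cells, which is at most $\pi+o(1)$. This proves~\eqref{eq:harm}.

By~\eqref{eq:harm}, only $\cO(\Lambda^{-2})$ transmitters have $F_i\le\Lambda^{-2}\log n$. Each of their links satisfies $D_{ij}^2R_{ij}\le r^2\log_2(1+\gamma r^{-2})$, for a total of $\cO(\log^{-3}n)$. For any other active link $(i,j)$, we use $D_{kj}\le(1+r/\Lambda)\max\{D_{ik},\Lambda\}$. The interference at $j$ is thus at least
\[
(1-o(1))\gamma(F_i-\Lambda^{-2})=(1-o(1))\gamma F_i,
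\]
and $\log(1+x)\le x$ gives $D_{ij}^2R_{ij}\le(1+o(1))/(F_i\log2)$. At every time, therefore,
\[
\sum_{(i,j)\text{ active}}D_{ij}^2R_{ij}\le\frac{1+o(1)}{(2\beta\log2)\log n}.
\]
The integral of the left side over the schedule must reach $\sum_i\sum_{j\in\cN_i}D_{ij}^2$, which is $(1+o(1))\Delta^2/2$ by (P4). Hence $\dl\ge(\beta\log2-o(1))\Delta^2\log n$.

\end{document}
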